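# The minimax rate for functional copula Gaussian graphical models under moment conditions on the curves

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the functional copula Gaussian graphical model can be estimated when, as in its original formulation, moments are imposed only on the norms of the curves and nothing is assumed about the densities of the scores. Suppose the number of nodes is fixed, the eigenvalues decay like $r^{-a}$ with regular gaps, the norms have $s>4$ bounded moments, and the latent correlation operator is bounded below and has smoothness $\beta>1/2$. We show that the minimax rate in operator norm, for both the correlation and the precision operator, is

$$(n\log^2 n)^{-\beta/\{2\beta+1+2(as-1)/(s-2)\}}.$$

Thus faster eigenvalue decay makes the problem harder. The lower bound persists when the transformations are known and the eigenfunctions are known to any positive tolerance, although exact knowledge of the eigenfunctions gives a polynomially faster rate. We attain the bound by matching covariances. We also show that the ranked-score estimator can converge arbitrarily slowly at a fixed distribution.

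**Keywords:** Correlation operator; Hypercontractivity; Karhunen–Loève expansion; Minimax lower bound; Random rotation; Rank transformation.

## 1 Introduction

Graphical models for random functions were developed under a Gaussian assumption by Qiao, Guo, and James (2019), among others. Solea and Li (2022) relaxed this assumption by allowing each Karhunen–Loève score to be an unknown increasing function of a Gaussian variable. They called the result the functional copula Gaussian graphical model (FCGGM), proposed estimators based on the ranks of the estimated scores, and stated convergence rates for one of them.

For scalar observations, the corresponding extension (Liu, Lafferty, and Wasserman, 2009) costs essentially nothing. Rank methods achieve the Gaussian rates whatever the margins (Liu et al., 2012; Xue and Zou, 2012), and normal margins are least favorable (Klaassen and Wellner, 1997; Hoff, Niu, and Wellner, 2014). Less is known when the variables to be ranked are themselves estimated. Omelka, Hudecová, and Neumeyer (2019) showed that the marginal densities matter when one ranks regression residuals. Huang and Ruppert (2019) analyzed rank correlations of estimated functional scores for classification. Li, Yan, and Zhang (2026) obtained minimax rates for a different non-Gaussian functional graphical model, whose coordinates come from a known reference measure. We know of no published minimax bound for the FCGGM.

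In this paper we find the exact minimax rate under conditions of the type used by Solea and Li. There are two difficulties. The first is that the scores are continuous, so their ranks are exactly those of the latent Gaussian variables. A lower bound must explain why no procedure can recover these ranks. We show that, in infinite dimension, an arbitrarily small unknown rotation of the eigenfunctions makes a nearly binary score no more informative than a binary one. The second difficulty is that the ranked-score estimator can then fail, so a matching upper bound needs another method. We use the covariances of the scores, on which the error in the eigenfunctions acts linearly.

The resulting rate depends on the eigenvalues, even though the target is a correlation and does not involve them. A small eigenvalue allows a score to place all its variance on a rare event without making the curve large. With geometrically decaying eigenvalues, this rules out every uniform polynomial rate.

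Section 2 specifies the model and Section 3 gives the lower bounds. Sections 4 and 5 treat estimation and the matching upper bound. Section 6 discusses the scope of the results. The proofs are in the Supplementary Material that follows the references.

## 2 Copula Gaussian random functions

Let $\mathcal H$ be an infinite-dimensional separable Hilbert space, such as $L_2[0,1]$, and fix $p\ge2$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. A function $h$ is *standardized* if $h(\eta)$ has mean 0 and variance 1 when $\eta\sim N(0,1)$.

We observe $n$ independent copies $X_1,\dots,X_n$ of $X=(X^1,\dots,X^p)$, where

$$X^i=\mu^i+\sum_{r\ge1}(\lambda^i_r)^{1/2}\xi^i_r\phi^i_r,\qquad \xi^i_r=h^i_r(\eta^i_r).\tag{2.1}$$

Here $\{\phi^i_r\}_r$ is an orthonormal basis, and each $h^i_r$ is standardized and strictly increasing. The $\eta^i_r$ are jointly Gaussian, and are i.i.d. $N(0,1)$ for each fixed $i$.

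Put $c^{ij}_{rt}=E(\eta^i_r\eta^j_t)$. The correlation operator $R$ has blocks $R_{ii}=I$ and

$$R_{ij}=\sum_{r,t}c^{ij}_{rt}\,\phi^i_r\otimes\phi^j_t,\qquad i\ne j.$$

The precision operator is $\Theta=R^{-1}$. Solea and Li estimate the graph through its nonzero off-diagonal blocks.

Fix $a>1$, $\beta>1/2$, $4<s<\infty$ and $K>1$. We make the following assumptions for all $i\ne j$.

**Assumption 1.** $\lambda^i_r\le Kr^{-a}$ and $\lambda^i_r-\lambda^i_{r+1}\ge K^{-1}r^{-a-1}$ for all $r$.

**Assumption 2.** $E\|X^i\|^s\le K$.

**Assumption 3.** $\sum_{\max(r,t)\ge m}(c^{ij}_{rt})^2\le Km^{-2\beta}$ for all $m\ge1$.

**Assumption 4.** $R\ge K^{-1}I$.

**Definition 1.** *$\mathcal P$ is the class of laws of the form (2.1) that satisfy Assumptions 1–4.*

Assumption 1 is customary (Hall and Horowitz, 2007) and covers Example 1 of Solea and Li. Assumptions 2–4 are uniform versions of conditions in their Theorems 4 and 6, with one change. Their tail sum runs over pairs in which both indices are large, whereas ours runs over all pairs discarded by truncation. Our lower bounds therefore also hold under their tail condition. They further require $\sum_{r,t}|c^{ij}_{rt}|<\infty$. All our examples satisfy this, and our upper bound does not use it.

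In the lower bounds and examples, $K$ is assumed to exceed a constant depending only on $a$ and $s$. Define

$$\chi=\frac{2(as-1)}{s-2},\qquad m_n=\big\lceil(n\log^2n)^{1/(2\beta+1+\chi)}\big\rceil,\qquad \delta_n=(n\log^2n)^{-\beta/(2\beta+1+\chi)}.$$

## 3 Lower bounds

As a benchmark, suppose the eigenfunctions are known. The sine-transformed Spearman correlation then estimates each $c^{ij}_{rt}$ with mean squared error $O(1/n)$, whatever the margins. Keeping $m$ scores gives an error of order $mn^{-1/2}+m^{-\beta}$, even in Hilbert–Schmidt norm. So the rate $n^{-\beta/(2\beta+2)}$ is attainable for every $a$ and $s$. Since $\chi>2$, this is polynomially faster than $\delta_n$.

**Theorem 1.** *There is $c>0$ such that, for all large $n$,*

$$\inf_{\tilde R}\ \sup_{P\in\mathcal P}P\big(\|\tilde R-R\|_{\rm OP}\ge c\delta_n\big)\ge\frac14,$$

*where the infimum is over all estimators. The same holds for $\Theta$.*

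*Moreover, let $\{e_r\}$ be any orthonormal basis, and let $\epsilon>0$ be arbitrary, possibly depending on $n$. The supremum may be restricted to a subfamily, depending on $n$ and $\epsilon$, whose members have mean zero, eigenvalues $r^{-a}$, the same infinitely differentiable transformations, and $\sup_{i,r}\|\phi^i_r-e_r\|\le\epsilon$.*

Thus knowing the eigenfunctions to within $e^{-n}$ does not improve the rate. The reason is the following lemma.

**Lemma 1.** *Let $G$ be a random $n\times n$ matrix with a Lebesgue density. Let $O$ be an independent random orthogonal matrix of order $k+n$ that has a density with respect to Haar measure. Then the law of $(b,G)O$ is continuous in total variation as a function of $b\in\mathbb R^{n\times k}$.*

In our application, $b$ holds the informative scores and $G$ holds $n$ irrelevant Gaussian scores. An infinite expansion supplies these at every sample size. The lemma says that sufficiently small changes in $b$ cannot be detected after rotation, even when they determine the ranks.

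The rates of Solea and Li are stated for a fixed distribution. Theorem 1 has a counterpart of that kind.

**Corollary 1.** *For every sequence of estimators $\tilde R_n$ and every positive sequence $\epsilon_n\to0$, there is a single $P\in\mathcal P$ with $\sum_{r,t}|c^{ij}_{rt}|<\infty$ for $i\neq j$ such that*

$$\limsup_{n\to\infty}P\big(\|\tilde R_n-R\|_{\rm OP}\ge\epsilon_n\delta_n\big)\ge1/4.$$

The same mechanism can hide an edge entirely. The next result allows general eigenvalues.

**Proposition 1.** *Let $1\ge\lambda_1>\lambda_2>\cdots>0$ be summable, let $\lambda_m\le1/2$, and let $0<\rho<1$. For every test based on $n$ observations there are laws $P_0,P_1$ of the form (2.1) with the following properties.*

1. *Both have these eigenvalues and satisfy $E\exp(\|X^i\|^2/4)\le\exp(\sum_r\lambda_r)$.*
2. *The nodes are independent under $P_0$. Under $P_1$, the only nonzero cross-correlation is $c^{12}_{mm}=c^{21}_{mm}=\rho$.*
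3. *The two error probabilities of the test sum to at least $1-3n\lambda_m$.*

For example, take $\lambda_r=e^{-r}$, $m=\lceil2\log n\rceil$ and $\rho=m^{-\beta}/2$. Then Assumptions 3 and 4 hold and the norms are sub-Gaussian, yet an edge of strength of order $(\log n)^{-\beta}$ is asymptotically undetectable.

## 4 Estimation

### 4.1 The ranked-score estimator

Let $\hat R^{\rm RS}_{ij}$ be the estimator (4.4) of Solea and Li. Its coefficients in the empirical eigenbases are $2\sin(\pi\hat\varrho/6)$, where $\hat\varrho$ is the Spearman correlation of two estimated scores.

**Theorem 2.** *For every positive sequence $\epsilon_n\to0$ there is $P\in\mathcal P$ such that, for every choice of truncation levels,*

$$\limsup_{n\to\infty}P\big(\|\hat R^{\rm RS}_{12}-R_{12}\|_{\rm OP}\ge\epsilon_n\big)=1.$$

*Under $P$, one score is bounded, all the others are Gaussian, and the only nonzero cross-correlation is $c^{12}_{11}=c^{21}_{11}=1/2$.*

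This law satisfies the distributional conditions listed in Theorem 4 of Solea and Li for every $\beta$ and $s$. The polynomial rate stated there therefore needs a further condition on the margins. Theorem 2 does not conflict with their consistency result.

### 4.2 The covariance-matching estimator

Let $(U,V)$ be standard bivariate normal with correlation $c$ and density $\varphi_c$. Define

$$\psi_{f,g}(c)={\rm cov}\{f(U),g(V)\}.$$

For nondecreasing square-integrable $f$ and $g$, Hoeffding's covariance formula and the identity of Plackett (1954) give

$$\psi_{f,g}(c)=\int_0^c\!\iint\varphi_x(u,v)\,df(u)\,dg(v)\,dx.\tag{4.1}$$

So $\psi_{f,g}$ is continuous on $[-1,1]$, and is strictly increasing unless $f$ or $g$ is constant.

Inverting such a link is a known device. See Cario and Nelson (1997) for simulation, Fan et al. (2017) for binary data, and Düker, Lund, and Pipiras (2023) for count series. We apply it to the empirical margins of estimated scores.

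**Algorithm**

1. Split the sample into $p+1$ parts of size $N=\lfloor n/(p+1)\rfloor$.
2. From part $i$, compute the leading eigenfunctions $\hat\phi^i_1,\dots,\hat\phi^i_{m_n}$ of the sample covariance operator of $X^i$.
3. On the last part, compute the scores $\langle X^i_u,\hat\phi^i_r\rangle$. Let $\hat h^i_r$ be their empirical quantile function composed with $\Phi$.
4. Let $\hat c^{ij}_{rt}\in[-1,1]$ solve
$$\psi_{\hat h^i_r,\hat h^j_t}(c)={\rm cov}_N\big(\langle X^i,\hat\phi^i_r\rangle,\langle X^j,\hat\phi^j_t\rangle\big).$$
Here ${\rm cov}_N$ is the empirical covariance on the last part, with divisor $N$. Use $\hat c^{ij}_{rt}=0$ if either score is constant.
5. Set $\hat R_{ii}=I$ and $\hat R_{ij}=\sum_{r,t\le m_n}\hat c^{ij}_{rt}\,\hat\phi^i_r\otimes\hat\phi^j_t$. Let $\hat\Theta=\hat R^{-1}$ if the inverse exists, and $\hat\Theta=I$ otherwise.

The equation in step 4 has a solution, because $\psi(-1)$ and $\psi(1)$ are the smallest and largest covariances compatible with the two empirical margins.

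## 5 Convergence rate

The slope of the link at zero is $E\{\eta f(\eta)\}E\{\eta g(\eta)\}$. The following inequality limits how small each factor can be.

**Lemma 2.** *Let $h$ be nondecreasing and standardized, and put $d=1/E\{\eta h(\eta)\}\ge1$. Then*

$$E|h(\eta)|\le\frac{\sqrt{2\pi}}{d},\qquad d^2\log(ed^2)\le C_s\{E|h(\eta)|^s\}^{2/(s-2)}.$$

Standardized indicators of rare events attain the second inequality up to a constant. They are the functions behind Theorem 1, which is why the two bounds agree even in the logarithm.

**Theorem 3.** *Uniformly over $\mathcal P$,*

$$\|\hat R-R\|_{\rm OP}=O_P(\delta_n),\qquad\|\hat\Theta-\Theta\|_{\rm OP}=O_P(\delta_n).$$

*Hence $\delta_n$ is the minimax rate in probability for both operators.*

In particular, suppose $\epsilon_n/\delta_n\to\infty$ and every nonzero block of $\Theta$ has norm at least $2\epsilon_n$. Then thresholding the blocks of $\hat\Theta$ at $\epsilon_n$ recovers the nonzero blocks with probability tending to one.

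Solea and Li also consider exponential moments. These do not remove the dependence on the eigenvalues.

**Corollary 2.** *Replace Assumption 2 by $E\exp\|X^i\|\le K$, with $K$ sufficiently large. Then the minimax exponent is $b=\beta/(2\beta+2a+1)$. More precisely, Theorem 1 holds with $(n\log^2n)^{-b}$ in place of $\delta_n$, and the rate $n^{-b+\epsilon}$ is uniformly attainable for every $\epsilon>0$.*

**Example 1.** Under Assumption 1, optimizing the truncation level in Theorem 4 of Solea and Li gives an exponent of at most $\beta/(2\beta+3a+7)$. Theorem 3 improves on this whenever $s\ge6$, since then $1+\chi\le3a+1/2$.

Take $a=2$, as for Brownian motion, and $\beta=1$. Their exponent is at most $1/15$. The optimal exponent is $2/17$ with six moments and $1/7$ with exponential moments. With known eigenfunctions it is at least $1/4$. □

## 6 Discussion

For scalar data, invariance under monotone transformations allows one to leave the margins unrestricted. In the FCGGM this invariance is available only in the true eigenbasis, and no approximation to that basis preserves it uniformly. Theorems 1 and 3 give the resulting cost exactly.

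Our least favorable scores are continuous but highly concentrated. Uniform bounds on the densities, or on the higher moments of the standardized scores, would exclude them, and Theorem 1 says nothing about such smaller classes. It does show that some additional restriction is necessary for any faster rate.

We have taken $p$ fixed, the curves fully observed, and $\beta>1/2$. The truncation level uses $a$, $\beta$ and $s$. We have not addressed adaptation or the exact detection boundary for a single edge.

---

# Supplementary Material

## S1 Notation and standard inequalities

Constants implied by $\lesssim$ depend only on $a,\beta,s,K,p$ and on auxiliary exponents that are held fixed. For a function $f$ on $\mathbb R$, $\|f\|_q$ is the $L_q$ norm of $f(\eta)$. We write $E_N$ for an empirical mean, $\|\cdot\|_{S_q}$ for the Schatten norm, TV for total variation distance, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

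We use the following facts.

**(F1)** For $|c|<1$,
$$\varphi_c(u,v)\le(1-c^2)^{-1/2}\varphi(u)\varphi(v)e^{|c|(u^2+v^2)/2}.$$
Also, $|\psi_{f,g}(c)|\le|c|$ for standardized $f,g$, by the Hermite expansion.

**(F2)** (Nelson, 1973.) Let $\eta,\eta'$ be jointly Gaussian standard normal vectors whose cross-covariance has operator norm at most $\rho$. For nonnegative $f,g$,
$$E\{f(\eta)g(\eta')\}\le\|f(\eta)\|_{1+\rho}\|g(\eta')\|_{1+\rho}.$$

**(F3)** (Lust-Piquard, 1986.) For fixed matrices $M_u$, independent random signs $\sigma_u$, and $1\le q<\infty$,
$$E\Big\|\sum_u\sigma_uM_u\Big\|_{S_{2q}}\le C_q\Big(\Big\|\sum_uM_uM_u^\top\Big\|_{S_q}^{1/2}+\Big\|\sum_uM_u^\top M_u\Big\|_{S_q}^{1/2}\Big).$$

**(F4)** (Rosenthal, 1970.) For independent $Y_r\ge0$ and $q\ge1$,
$$E\Big(\sum_r Y_r\Big)^q\le C_q\Big\{\Big(\sum_r EY_r\Big)^q+\sum_r EY_r^q\Big\}.$$

**(F5)** If $\xi,\zeta$ have mean 0 and variance 1, direct expansion gives
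$$E\{{\rm cov}_N(\xi,\zeta)-E\xi\zeta\}^2\le C(1+E\xi^2\zeta^2)/N.$$

## S2 Proofs for Section 3

### Proof of Lemma 1

Write $G=S^{1/2}Q$, with $S=GG^\top$ and $Q$ orthogonal. The pair $(S,Q)$ has a density with respect to the product of Lebesgue measure on symmetric matrices and Haar measure. This is true for a standard Gaussian matrix, and hence for $G$ by absolute continuity.

Let $b_\nu\to b$ and $\Delta_\nu=bb^\top-b_\nu b_\nu^\top$. Translation is continuous in $L_1$, so the laws of $(S+\Delta_\nu,Q)$ and $(S,Q)$ approach each other in total variation. By maximal coupling, there are matrices $G_\nu$, each distributed as $G$, such that
$$G_\nu=(S+\Delta_\nu)^{1/2}Q$$
with probability tending to one. We take $O$ independent of $(G,G_\nu)$.

Put $x=(b,G)$ and $x_\nu=(b_\nu,G_\nu)$. Then $x_\nu\to x$ in probability, and $x_\nu x_\nu^\top=xx^\top$ on the coupling event. On that event, the rows of $(xx^\top)^{-1/2}x_\nu$ form an orthonormal frame, which converges to the frame formed by the rows of $(xx^\top)^{-1/2}x$. Completing both frames by Gram–Schmidt gives orthogonal matrices $U_\nu\to I$ in probability with $x_\nu=xU_\nu$.

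Translation on the orthogonal group is also continuous in $L_1$. Hence the laws of $UO$ and $O$ approach each other in total variation as $U\to I$. Conditioning on $(G,G_\nu)$ and using bounded convergence completes the proof. □

### The basic construction

A *spike of probability* $\pi_0\le1/2$ is the standardized version of $u\mapsto I(u>z)$, where $\bar\Phi(z)=\pi_0$. Its *smoothing* is the standardized version of $u\mapsto\Phi\{\nu(u-z)\}$. The smoothing is infinitely differentiable and strictly increasing, and it converges almost everywhere to the spike as $\nu\to\infty$. For large $\nu$ it satisfies

$$|h|\le2\pi_0^{-1/2},\qquad\text{and hence}\qquad E|h(\eta)|^s\le2^{s-2}\pi_0^{1-s/2}.\tag{S.1}$$

Start from (2.1) with mean zero and basis $\{e_r\}$. At nodes $i=1,2$, use smoothed spikes on a finite index set $I_i$. Let all other scores be Gaussian and independent of everything else. Choose a set $J_i$ of $n$ further indices.

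Now rotate the span of $\{e_r:r\in I_i\cup J_i\}$ by an orthogonal matrix $O_i$, using the same matrix for all $n$ observations. Draw $O_1,O_2$ independently from Haar measure conditioned on $\|O_i-I\|_{\rm OP}<\epsilon$. Given the rotations, we have an i.i.d. sample from a law of the form (2.1) with $\|\phi^i_r-e_r\|\le\epsilon$.

Let $\mathbb P^\nu$ be the law of the sample, averaged over the rotations. Let $\mathbb P^\infty$ be the corresponding law with unsmoothed spikes. Condition on the latent variables outside $J_1,J_2$ and apply Lemma 1 at each node. Bounded convergence gives ${\rm TV}(\mathbb P^\nu,\mathbb P^\infty)\to0$.

Under $\mathbb P^\infty$, the sample is obtained from the spike indicators by a randomization that does not involve the latent correlations. Suppose two choices of these correlations give laws $Q,Q'$ for the indicators of one observation, and sample laws $\mathbb P^\nu,\mathbb P'^\nu$. It follows that

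$$\limsup_{\nu\to\infty}{\rm TV}(\mathbb P^\nu,\mathbb P'^\nu)\le{\rm TV}(Q^{\otimes n},Q'^{\otimes n}).\tag{S.2}$$

The next lemma bounds the information in the indicators.

**Lemma S1.** *Let $\eta_0,\dots,\eta_m$ be i.i.d. $N(0,1)$. For $\sigma\in\{-1,1\}^m$, $\rho>0$ and $\tau=\rho\sqrt m$, put*
$$V=\rho\sum_{r=1}^m\sigma_r\eta_r+(1-\tau^2)^{1/2}\eta_0.$$
*Let $\bar\Phi(z_i)=\pi_i\le1/10$, and let $Q_\sigma$ be the joint law of $I(\eta_1>z_1),\dots,I(\eta_m>z_1),I(V>z_2)$. Suppose $\tau\log(1/\pi_i)$ is below a sufficiently small absolute constant for $i=1,2$. If $\sigma,\sigma'$ differ in one coordinate, then*
$$H^2(Q_\sigma,Q_{\sigma'})\le C\rho^2\pi_1\pi_2\log(1/\pi_1)\log(1/\pi_2).$$

*Proof.* Let $r$ be the differing coordinate. Reveal all $\eta_k$ with $1\le k\le m$ and $k\ne r$. This can only increase the distance. Put
$$\omega=\rho\sum_{k\ne r}\sigma_k\eta_k,\qquad\varsigma^2=1-\tau^2+\rho^2,\qquad y=(z_2-\omega)/\varsigma.$$

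Conditionally, the two remaining indicators threshold a standard normal pair at $(z_1,y)$. The correlation of the pair is $\pm\rho/\varsigma$, and $\rho/\varsigma\le2\rho$. Both signs give the same margins.

The chi-square divergence of a $2\times2$ table from the product of its margins is its squared correlation. By (4.1) and (F1), for either sign this is at most $C\rho^2\Psi(z_1)\Psi(y)$, where
$$\Psi(y)=\frac{\varphi(y)^2e^{2\rho y^2}}{\Phi(y)\bar\Phi(y)}\le C(1+|y|)\varphi(y)e^{2\rho y^2}.$$
Squared Hellinger distance is at most chi-square divergence. The triangle inequality therefore gives $H^2\le C\rho^2\Psi(z_1)E\Psi(y)$.

By Mills' ratio, $\Psi(z_1)\le C\pi_1z_1^2$. On the event $|\omega|\le1/z_2$ we have $|y-z_2|\le C/z_2$, so $\Psi(y)\le C\pi_2z_2^2$. The complementary event has probability at most $2\exp\{-1/(2\tau^2z_2^2)\}\le\pi_2$, and $\Psi$ is bounded. Since $1\le z_i^2\le2\log(1/\pi_i)$, the result follows. □

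### Proof of Theorem 1

We may assume $\epsilon\le1/20$. Apply the construction with $m=m_n$, $\lambda_r=r^{-a}$, and
$$I_1=\{m+1,\dots,2m\},\qquad I_2=\{m+1\},\qquad J_1=J_2=\{2m+1,\dots,2m+n\}.$$
Use the spike probabilities
$$\pi_1=m^{-(as-2)/(s-2)},\qquad\pi_2=m^{-as/(s-2)},$$
so that $\pi_1\pi_2=m^{-\chi}$. For $\sigma\in\{-1,1\}^m$, set $c^{12}_{m+r,m+1}=\rho\sigma_r$. Here $\tau=\rho\sqrt m=\kappa m^{-\beta}$, and $\kappa\le2^{-\beta-1}$ is a small constant.

*Membership in $\mathcal P$.* Assumption 1 is clear. By (S.1),
$$\sum_{r\in I_i}\lambda_r^{s/2}E|\xi^i_r|^s\le2^{s-2},\qquad i=1,2,$$
so (F4) gives Assumption 2. Assumption 3 holds because $\tau^2\le(2m)^{-2\beta}$. Assumption 4 holds because $R\ge(1-\tau)I$. Also, $\sum|c^{12}_{rt}|=\kappa m^{1/2-\beta}\le1$.

*Distance between neighbors.* For large $n$, Lemma S1 gives
$$nH^2(Q_\sigma,Q_{\sigma'})\lesssim\kappa^2nm^{-2\beta-1-\chi}\log^2m\lesssim\kappa^2.$$
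Choose $\kappa$ so that ${\rm TV}(Q_\sigma^{\otimes n},Q_{\sigma'}^{\otimes n})\le1/8$. There are finitely many sign vectors. By (S.2), a single $\nu$ therefore gives ${\rm TV}(\mathbb P^\nu_\sigma,\mathbb P^\nu_{\sigma'})\le1/4$ for all neighbors.

*Reduction to signs.* We use Assouad's argument (Tsybakov, 2009, Chapter 2). Draw $\sigma$ uniformly, and estimate $\sigma_r$ by the sign of $\langle e_{m+r},\tilde R_{12}e_{m+1}\rangle$. Each sign is wrong with probability at least $3/8$. So, with probability at least $1/4$, at least $m/8$ signs are wrong.

The rotations change $R_{12}$ by at most $2\epsilon\tau$ in norm. On the event just described,
$$\|\tilde R_{12}-R_{12}\|_{\rm OP}\ge\tau/\sqrt8-2\epsilon\tau\ge\tau/4\gtrsim\delta_n.$$
A supremum over the family is at least the average over signs and rotations, which proves the claim for $R$.

Finally, $R_{12}$ has rank one and $\Theta_{12}=-R_{12}/(1-\tau^2)$. The same argument thus applies to $\Theta$. □

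### Proof of Corollary 1

Choose $n_1<n_2<\cdots$. For each $k$, use the preceding construction at sample size $n_k$, with $\pi_1,\pi_2$ multiplied by $2^k$ and $\rho$ divided by $2^k$. Write $\tau_k=2^{-k}\kappa m_{n_k}^{-\beta}$. Let $n_k$ grow so fast that Lemma S1 applies, the index blocks $(m_{n_k},2m_{n_k}+n_k]$ are disjoint, and $\tau_k/4\ge\epsilon_{n_k}\delta_{n_k}$.

The Hellinger bound does not increase under these changes. The contributions of block $k$ to the moment sum, to $\sum|c_{rt}|$, and to the bound in Assumption 3 each gain a factor of at most $2^{-k}$. All the blocks can therefore be placed in one law belonging to $\mathcal P$.

Draw the signs and rotations independently across blocks. For inference about block $k$, the data in the other blocks are independent randomization. Hence the prior mean of
$$P\big(\|\tilde R_{n_k}-R\|_{\rm OP}\ge\tau_k/4\big)$$
is at least $1/4$ for every $k$. By the reverse Fatou lemma, its upper limit is at least $1/4$ for some realization of the prior. □

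### Proof of Proposition 1

Use the construction with $I_1=I_2=\{m\}$, spike probability $\lambda_m$, and correlation either 0 or $\rho$.

By (S.1), $\lambda_m\xi_m^2/4\le1$. For $0\le Y\le1$ we have $Ee^Y\le\exp\{(e-1)EY\}$. For a Gaussian score,
$$E\exp(\lambda_r\xi_r^2/4)=(1-\lambda_r/2)^{-1/2}\le e^{\lambda_r}.$$
Multiplying these bounds gives the moment claim.

Under either correlation, all $2n$ indicators vanish with probability at least $1-2n\lambda_m$. Their two laws are thus within $2n\lambda_m$ in total variation. By (S.2), for large $\nu$ the two error probabilities, averaged over the rotations, sum to more than $1-3n\lambda_m$. Choose rotations for which each error probability is at least its average. □

## S3 Proof of Theorem 2

We may assume $\epsilon_n\ge n^{-1/2}$. Let $\mathcal M$ be the set of nondecreasing $g:\mathbb R\to[0,1]$ with ${\rm var}\{g(\eta)\}>1/100$, under the $L_2$ metric. It is an open subset of a complete metric space, so Baire's theorem applies.

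The functions with finitely many values are dense in $\mathcal M$. The strictly increasing functions form a dense $G_\delta$, because being nonconstant on a given rational interval is an open and dense condition.

For $g\in\mathcal M$, let $P_g$ have mean zero, eigenvalues $r^{-a}$ and basis $\{e_r\}$. Let $h^1_1$ be the standardized version of $g$, let all other scores be Gaussian, and let $c^{12}_{11}=1/2$ be the only cross-correlation. Write $U=\eta^1_1$ and $V=\eta^2_1$. Let $\hat c$ be the $(1,1)$ coefficient of $\hat R^{\rm RS}_{12}$, which does not depend on the truncation level.

*Continuity in $g$.* The vector of first empirical scores at a node is a leading eigenvector of the centered Gram matrix of the curves. The Gram matrix has a density, because it contains an independent summand $GG^\top$ as in Lemma 1. Almost surely, therefore, this eigenvector is unique up to sign and has distinct entries. Thus $|\hat c|$ is a function of the two Gram matrices.

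Condition on all latent variables except those in $G$ at node 1. Changing $g$ then translates the density of the first Gram matrix. Hence, for fixed $n\ge2$, the law of $|\hat c|$ is continuous in total variation as a function of $g$.

*Step functions.* Suppose $g$ takes finitely many values. With suitable signs, $\|\hat\phi^i_1-e_1\|=O_P(n^{-1/2})$. Since $\max_u\|X_u^i\|=o_P(n^{1/2})$, the estimated first scores are uniformly consistent.

With probability tending to one, observations that share a value of $g(U)$ then occupy consecutive ranks at node 1, and the groups are correctly ordered. At node 2, the normalized ranks are uniformly within $o_P(1)$ of $\Phi(V_u)$.

Given the curves at node 1, the $V_u$ are independent, and the conditional law of $V_u$ depends only on $g(U_u)$. The conditional law of large numbers shows that the Spearman correlation converges in probability to
$$12\,{\rm cov}\big[E\{\Phi(U)\mid g(U)\},\,E\{\Phi(V)\mid g(U)\}\big]\ge0.$$
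This falls short of $12\,{\rm cov}\{\Phi(U),\Phi(V)\}$ by $12E\,{\rm cov}\{\Phi(U),\Phi(V)\mid g(U)\}$. The shortfall is positive because $E\{\Phi(V)\mid U\}$ is strictly increasing. Hence $|\hat c|$ converges in probability to a number below $1/2$.

*Conclusion.* By the last two steps, each set
$$\mathcal U_k=\bigcup_{n\ge k}\big\{g:P_g(|\hat c|\le1/2-2\epsilon_n)>1-1/k\big\},\qquad k\ge2,$$
is open and dense. So some strictly increasing $g$ belongs to all of them. For this $g$ we have $|h_1^1|\le10$ and $P_g\in\mathcal P$. Moreover,
$$\|\hat R^{\rm RS}_{12}-R_{12}\|_{\rm OP}\ge\tfrac12|\langle\hat\phi^1_1,e_1\rangle\langle\hat\phi^2_1,e_1\rangle|-|\hat c|=\tfrac12-|\hat c|-O_P(n^{-1}).$$
This proves the theorem. □

## S4 Proofs for Section 5

### Proof of Lemma 2

Put $f=h-h(0)$. Since $h(0)$ is a median, $|h(0)|\le\sqrt2$. Thus
$$Ef^2\ge1,\qquad\|f\|_s\le3\|h\|_s,\qquad 1/d=E|\eta||f(\eta)|.$$
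On each half-line, $|f|$ increases with $|\eta|$. Chebyshev's association inequality gives $E|f|\le(\pi/2)^{1/2}/d$. The first claim follows because $h=f-Ef$.

The second claim is trivial if $\pi/d^2>1/10$. Otherwise define $z$ by $\bar\Phi(z)=\pi/d^2$, so that $z^2\gtrsim\log(ed^2)$. Monotonicity gives $|f(u)|\le E|f|/\bar\Phi(z)$ for $|u|\le z$. Therefore
$$E(f^2;|\eta|\le z)\le(E|f|)^2/\bar\Phi(z)\le1/2.$$
By Hölder's inequality,
$$\tfrac12\le E(f^2;|\eta|>z)\le\{E(|f|;|\eta|>z)\}^{(s-2)/(s-1)}(E|f|^s)^{1/(s-1)}.$$
Hence $1/d\ge zE(|f|;|\eta|>z)\gtrsim z(E|h|^s)^{-1/(s-2)}$, as required. □

### Preliminaries for Theorem 3

All probability bounds below are uniform over $\mathcal P$. Write $m=m_n$ and $\delta=\delta_n$, and set
$$A=m^{as/(s-2)}/\log m,\qquad B=m^{(s-4)/(s-2)}A.$$
Then
$$\delta^2\asymp m^{-2\beta}\asymp AB/n,\qquad A\gtrsim m^a,\qquad B\gtrsim m^{a+1},\qquad A\le B\le mA.\tag{S.3}$$
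In particular $n\gtrsim m^{2a+1+2\beta}$, so $m^{2a+2}/n\to0$.

Fix two nodes $i\neq j$. Write $\xi_r=h_r(\eta_r)$ for the scores at node $i$ and $\zeta_t=g_t(\eta'_t)$ for those at node $j$. Primes mark other quantities belonging to node $j$, and dots denote derivatives in $c$.

Let $d_r$ be the constant of Lemma 2 for $h_r$, and let $D={\rm diag}(d_1,\dots,d_m)$. Put $q=(s-2)/2>1$ and $M_r=(E|\xi_r|^s)^{1/q}$. Hölder's inequality gives $E\xi_r^4\le M_r$.

Assumption 1 gives $\lambda_r\asymp r^{-a}$. Since $\sum_r\lambda_r^{s/2}|\xi_r|^s\le\|X^i-\mu^i\|^s$, we obtain
$$\|\xi_r\|_s\lesssim r^{a/2},\qquad d_r\lesssim r^a,\qquad\Big(\sum_{r\le m}M_r^q\Big)^{1/q}\lesssim A\log m.\tag{S.4}$$
Lemma 2 also gives $d_r^2\le\sqrt m+CM_r/\log m$. Because $m^{1/2+1/q}\lesssim A$, it follows that
$$\max_{r\le m}d_r^2\le\|D^2\|_{S_q}\lesssim A,\qquad\sum_{r\le m}d_r^2\lesssim m^{1-1/q}A=B.\tag{S.5}$$

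For $r\le m$ and $k\ge1$, let $w_{rk}=\lambda_k/|\lambda_r-\lambda_k|$, with $w_{rr}=0$. Assumption 1 gives
$$w_{rk}\lesssim r/|r-k|\quad(k\neq r),\qquad w_{rk}\lesssim(r/k)^a\quad(k>2r).$$
Thus $\sum_kw_{rk}\lesssim r\log(r+1)$ and $\sum_kw_{rk}^2\lesssim r^2$. The column sums are $O(m\log m)$, so Schur's test gives $\|w\|_{\rm OP}\lesssim m\log m$.

### The estimated scores

The next lemma is a relative perturbation bound in the spirit of Jirak and Wahl (2023). We need a version that does not assume uniformly bounded moments of the standardized scores.

**Lemma S2.** *There is an event $\mathcal G$, determined by part $i$ of the sample and of probability tending to one, on which $\langle\hat\phi_r,\phi_r\rangle\ne0$ for all $r\le m$. Choose signs to make these inner products positive. Define*
$$L_{rk}=\Big(\frac{\lambda_k}{\lambda_r}\Big)^{1/2}\frac{\langle\hat\phi_r,\phi_k\rangle}{\langle\hat\phi_r,\phi_r\rangle}\quad\text{on }\mathcal G\text{ for }k\ne r,$$
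*and $L_{rk}=0$ otherwise. Then*
$$EL_{rk}^2\lesssim w_{rk}^2/n,\qquad\sum_{r\le m}\|\hat\phi_r-\phi_r\|^2=O_P(m^3/n).$$

*Proof.* On part $i$, let $W_{kl}={\rm cov}_N(\xi_k,\xi_l)-I(k=l)$. By independence and (F5), $EW_{kl}^2\lesssim1/n$ for $k\ne l$, and $EW_{kk}^2\lesssim E\xi_k^4/n$. Put
$$\nu_r^2=\sum_kw_{rk}W_{kr}^2,\qquad\kappa_r^2=\sum_{k,l}w_{rk}w_{rl}W_{kl}^2.$$
Let $\mathcal G$ be the event that, for all $r\le m$,
$$|\hat\lambda_r-\lambda_r|\le\tfrac12\min_{k\ne r}|\lambda_r-\lambda_k|,\qquad\nu_r^2\le\frac1{m\log m},\qquad\kappa_r\le\frac14.$$

The sample covariance operator has error $O_P(n^{-1/2})$, and the relevant gaps are at least of order $m^{-a-1}$. By Weyl's inequality, the first condition holds with probability tending to one.

The spacing of the eigenvalues gives $\sum_{r\le m}w_{rk}^2\lesssim m^{2a+2}\lambda_k^2$. Also, $\sum_k\lambda_k^2E\xi_k^4\lesssim1$. By Markov's inequality, the other two conditions fail with probability
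$$O\{(m^3\log^2m+m^{2a+2})/n\}=o(1).$$

Now work on $\mathcal G$. Fix $r$ and put $x_k=\lambda_k^{1/2}\langle\hat\phi_r,\phi_k\rangle$. The eigenvalue equation is $(\hat\lambda_r-\lambda_k)x_k=\lambda_k\sum_lW_{kl}x_l$. So, for $k\ne r$,
$$|x_k|\le2w_{rk}\Big|W_{kr}x_r+\sum_{l\ne r}W_{kl}x_l\Big|.\tag{S.6}$$
Let $y^2=\sum_{k\ne r}x_k^2/w_{rk}$, which is at most $\lambda_1$. By (S.6) and the Cauchy–Schwarz inequality, $y\le2\nu_r|x_r|+2\kappa_ry$. Hence $y\le4\nu_r|x_r|$, which forces $x_r\ne0$.

Since $w_{rk}|W_{kk}|\le\kappa_r\le1/4$, the term $l=k$ in (S.6) can be absorbed into the left side. This gives
$$|L_{rk}|\le4w_{rk}\Big\{|W_{kr}|+4\nu_r\Big(\sum_{l\ne k}w_{rl}W_{kl}^2\Big)^{1/2}\Big\}.$$
Use the bound on $\nu_r$, square, and take expectations to obtain the first claim.

For the second claim, $\|\hat\phi_r-\phi_r\|^2\le2\sum_k(\lambda_r/\lambda_k)L_{rk}^2$ on $\mathcal G$. Moreover, $(\lambda_r/\lambda_k)w_{rk}^2\le w_{rk}+w_{rk}^2$. Summing over $k$ and $r$ finishes the proof. □

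On the last part of the sample, define
$$\tilde\xi_r=\xi_r+\sum_kL_{rk}\xi_k,\qquad\tilde\zeta_t=\zeta_t+\sum_lL'_{tl}\zeta_l.$$
On $\mathcal G\cap\mathcal G'$, these are increasing affine functions of the scores in the algorithm. The coefficients $\hat c_{rt}$ are invariant under such maps, and $\hat R$ is invariant under sign changes of the eigenfunctions. We may therefore compute $\hat c_{rt}$ from $\tilde\xi_r$ and $\tilde\zeta_t$. Note that $L$, $L'$ and the last part of the sample are independent.

Let $\tilde h_r,\tilde g_t$ be the empirical quantile functions of these variables, composed with $\Phi$. Write
$$\psi_{rt}=\psi_{h_r,g_t},\qquad\tilde\psi_{rt}=\psi_{\tilde h_r,\tilde g_t},\qquad\gamma_{rt}=\psi_{rt}(c_{rt}),\qquad\tilde\gamma_{rt}={\rm cov}_N(\tilde\xi_r,\tilde\zeta_t).$$
Thus $\tilde\psi_{rt}(\hat c_{rt})=\tilde\gamma_{rt}$. The leading error term will be the $m\times m$ matrix $Z$ with entries
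$$Z_{rt}=d_rd'_t(\tilde\gamma_{rt}-\gamma_{rt}).$$

For any $k,l$, put $\rho=|c_{kl}|\lesssim\max(k,l)^{-\beta}$. By (F2), Hölder's inequality and (S.4),
$$E\xi_k^2\zeta_l^2\le(E\xi_k^4\,E\zeta_l^4)^\rho\lesssim1.$$
Hence $\Delta_{kl}={\rm cov}_N(\xi_k,\zeta_l)-\gamma_{kl}$ satisfies $E\Delta_{kl}^2\lesssim1/n$.

Let $\Gamma=(\gamma_{kl})_{k,l\ge1}$, and let $J$ be the first $m$ rows of the infinite identity matrix. Then
$$(\tilde\gamma_{rt})_{r,t\le m}=(J+L)(\Gamma+\Delta)(J+L')^\top.\tag{S.7}$$
Each series here converges absolutely in $L_2$, by Lemma S2 and independence.

### The estimated margins

Define the weighted norm
$$\|f\|_{[\theta]}=\int|f(u)|e^{\theta u^2/2}\varphi(u)\,du.$$

**Lemma S3.** *If $0<\theta\le1/4$ and $\ell(1/2-\theta)>1$, then*
$$E\|\tilde h_r-h_r\|_{[\theta]}^2\lesssim(r^2+\|\xi_r\|_\ell^2)/n.$$

*Proof.* Let $F$ and $F_N$ be the true and empirical distribution functions of $\xi_r$, and let $\bar h=F_N^{-1}\circ\Phi$. Sorting is a contraction in the Euclidean norm, so
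$$\|\tilde h_r-\bar h\|_{[\theta]}^2\lesssim\|\tilde h_r-\bar h\|_2^2\le E_N(\tilde\xi_r-\xi_r)^2.$$
The right side has mean $\sum_kEL_{rk}^2\lesssim r^2/n$.

Next, $e^{\theta u^2/2}\le\Phi(u)^{-\theta}+\bar\Phi(u)^{-\theta}$. By Fubini's theorem and the inequality $|y^{1-\theta}-x^{1-\theta}|\le|y-x|x^{-\theta}$,
$$\|\bar h-h_r\|_{[\theta]}\le\int\Big|\int_{F(x)}^{F_N(x)}\{v^{-\theta}+(1-v)^{-\theta}\}\,dv\Big|\,dx\lesssim\int_{0<F<1}\frac{|F_N-F|}{\{F(1-F)\}^\theta}\,dx.$$
By Minkowski's inequality, the last integral has $L_2$ norm at most $N^{-1/2}\int\{F(1-F)\}^{1/2-\theta}dx$. Markov's inequality gives
$$F(x)\{1-F(x)\}\le\min\{1,(\|\xi_r\|_\ell/|x|)^\ell\},$$
and integrating proves the claim. □

### Pairs with small indices

**Lemma S4.** *There is $C_1\ge2a+1$, depending only on $a,s,K$, such that $m_0=\lceil m^{1/C_1}\rceil$ satisfies*
$$\sum_{r,t\le m_0}\{(\hat c_{rt}-c_{rt})^2+Z_{rt}^2\}=O_P(m/n).$$

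*Proof.* In this proof, exponents denoted by $C$ depend only on $a,s,K$, and not on the choice of $m_0$. All maxima are over $r,t\le m_0$.

By (S.7), independence and the row sums of $w$,
$$\max|\tilde\gamma_{rt}-\gamma_{rt}|=O_P(m_0^Cn^{-1/2}).$$
By (S.4), a bound of the same form holds for $\max|Z_{rt}|$.

For monotone $g$, since $s>4$,
$$|g(v)|\le\|g\|_s\bar\Phi(|v|)^{-1/s}\lesssim\|g\|_se^{v^2/8}.$$
A Gaussian integral gives $E(e^{V^2/8}\mid U=u)\le2e^{u^2/8}$ for every correlation. Hence $\sup_c|\psi_{f,g}(c)|\lesssim\|f\|_{[1/4]}\|g\|_s$ for any $f$. By bilinearity,
$$\sup_c|\tilde\psi_{rt}(c)-\psi_{rt}(c)|\lesssim\|\tilde h_r-h_r\|_{[1/4]}\|\tilde g_t\|_s+\|\tilde g_t-g_t\|_{[1/4]}\|h_r\|_s.$$
By Lemma S2, with probability tending to one, $|\tilde\zeta_t|\le2(\lambda'_t)^{-1/2}\|X^j-\mu^j\|$ for all $t\le m$. So $\max\|\tilde g_t\|_s=O_P(m_0^{a/2})$. Lemma S3, with $\theta=1/4$ and $\ell=s$, now gives
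$$\max|\psi_{rt}(\hat c_{rt})-\psi_{rt}(c_{rt})|=O_P(m_0^Cn^{-1/2}).\tag{S.8}$$

It remains to bound the slope from below. Put $f=h_r-h_r(0)$. By (S.4) and the Cauchy–Schwarz inequality, there is $z$ with $z^2\le C\log m_0$ and $E(f^2;|\eta|>z)\le1/2$. Since $Ef^2\ge1$, this implies $h_r(z)-h_r(-z)\ge2^{-1/2}$. The same holds for $g_t$. Restricting the double integral in (4.1) to $[-z,z]^2$ gives
$$\dot\psi_{rt}(c)\ge(4\pi)^{-1}e^{-2Kz^2}\ge m_0^{-C}\qquad\text{for }|c|\le1-1/(2K).$$

Assumption 4 gives $|c_{rt}|\le1-1/K$. By (S.8) and monotonicity, $\max|\hat c_{rt}-c_{rt}|=O_P(m_0^Cn^{-1/2})$, provided this bound tends to zero. The sum in the lemma is then $O_P(m_0^C/n)$. Taking $C_1$ sufficiently large proves the result. □

### The leading term

Fix $m_0$ as in Lemma S4. Choose $\theta>0$ with
$$16a\theta<\min(1/C_1,\ a-1,\ 2\beta-1),\qquad\text{and put }\Lambda=m^{4a\theta}.\tag{S.9}$$

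The derivatives of $\varphi_c$ in $c$ equal $\varphi_c$ times polynomials in $(u,v)$. By (F1), for any $f,g$,
$$|\dot\psi_{f,g}(c)|+|\ddot\psi_{f,g}(c)|\lesssim\|f\|_{[\theta]}\|g\|_{[\theta]},\qquad|c|\le\theta/2.\tag{S.10}$$
For every $k$ we have $\|h_k\|_{[\theta]}\lesssim1$. For $r\le m$, Hölder's inequality, Lemma 2 and (S.4) give
$$\|h_r\|_{[\theta]}\lesssim\|h_r\|_{1+2\theta}\le\|h_r\|_1^{(1-2\theta)/(1+2\theta)}\lesssim d_r^{-1+4\theta}\lesssim\Lambda/d_r.\tag{S.11}$$

**Lemma S5.** $\|Z\|_{\rm OP}=O_P(\delta)$.

*Proof.* Expand (S.7), subtract $J\Gamma J^\top$, and multiply by $D$ on the left and $D'$ on the right. For the terms containing $L$ or $L'$, we bound the $L_2$ norm of each entry using Minkowski's inequality and independence.

*Terms containing $\Delta$ and at least one of $L,L'$.* Before weighting, each entry has $L_2$ norm $O(m\log m/n)$. By (S.5), the expected squared Hilbert–Schmidt norm after weighting is at most a constant times
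$$B^2m^2\log^2m/n^2\lesssim\delta^2\,m^3\log^2m/n=o(\delta^2).$$

*Terms containing $\Gamma$ and one of $L,L'$.* We claim that $d'_t|\gamma_{kt}|\lesssim\Lambda|c_{kt}|$ for all $k$ and all $t\le m$. If $|c_{kt}|\le\theta/2$, this follows from (S.10) and (S.11). Otherwise Assumption 3 bounds $t$ by a constant, and the claim follows from (F1) and (S.4).

Thus $\|\Gamma J^\top D'\|_{\rm HS}\lesssim\Lambda$, and
$$E\|DL\Gamma J^\top D'\|_{\rm HS}^2\lesssim\frac An\|w\|_{\rm OP}^2\Lambda^2\lesssim\frac{Am^2\Lambda^2\log^2m}{n}\lesssim\delta^2.$$
The last step uses $B\gtrsim m^{a+1}$ and (S.9). The term with $L'$ is symmetric.

*The term containing $\Gamma$, $L$ and $L'$.* Since $\|\Gamma\|_{\rm HS}\lesssim1$, its expected squared Hilbert–Schmidt norm is at most a constant times
$$A^2\|w\|_{\rm OP}^4/n^2\lesssim\delta^2\,m^4\log^4m/n=o(\delta^2).$$

*The term $DJ\Delta J^\top D'$.* We have $\sum_{r\le m_0}d_r^2\lesssim m_0^{2a+1}\lesssim A$. So the first $m_0$ rows and columns contribute $O(AB/n)$ to the expected squared Hilbert–Schmidt norm.

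For the remaining block, restrict all vectors and matrices to indices in $(m_0,m]$, and put $x=D\xi$ and $y=D'\zeta$. The block equals
$$(E_N-E)xy^\top-(E_Nx)(E_Ny)^\top.$$
The second term has norm $O_P(B/n)$, which is negligible.

The two underlying Gaussian vectors have cross-covariance norm $\rho\lesssim m_0^{-\beta}$, so $\rho\log m\to0$. If $Y\geq0$, $EY\le b$ with $b\ge1$, and $\|Y\|_{s/4}\le m^C$, interpolation gives
$$\|Y\|_{1+\rho}\le b\,m^{O(\rho)}\lesssim b.$$
By (S.4), this applies to $\langle v,\xi\rangle^2$ for any unit vector $v$, and to $\|y\|^2$, $\|x\|^4$ and $\|y\|^4$. Moreover,
$$E\|x\|^4\le\Big(\sum_r d_r^2\Big)^2+\sum_r d_r^4M_r\lesssim A^2B\log m.$$
Therefore (F2) yields
$$0\le E(\|y\|^2xx^\top)\le CBD^2,\qquad E\|x\|^4\|y\|^4\lesssim A^4B^2\log^2m.$$

Let $q_*=\max(q,2)$. Bound the mean below in $S_q$ and the fluctuation in Hilbert–Schmidt norm. This gives
$$E\big\|E_N(\|y\|^2xx^\top)\big\|_{S_{q_*}}\lesssim B\|D^2\|_{S_q}+A^2Bn^{-1/2}\log m\lesssim AB,$$
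by (S.5) and $n\gtrsim A^2m^{2\beta}$. The same bound holds with $x$ and $y$ interchanged. Symmetrization and (F3), with the fixed exponent $q_*$, now give
$$E\|(E_N-E)xy^\top\|_{\rm OP}\lesssim(AB/n)^{1/2}\asymp\delta.\qquad\square$$

### Proof of Theorem 3

Put $\varepsilon_r=d_r\|\tilde h_r-h_r\|_{[\theta]}$, and define $\varepsilon'_t$ similarly. Apply Lemma S3 with $\ell=2+8\theta$. Interpolation between the second and fourth moments gives $\|\xi_r\|_\ell\lesssim\Lambda\le m$. Hence
$$E\varepsilon_r^2\lesssim d_r^2m^2/n,\qquad\sum_{r\le m}(\varepsilon_r^2+\varepsilon_r'^2)=O_P(Bm^2/n)=O_P(m^{1-a}).\tag{S.12}$$
We may therefore work on the event that all $\varepsilon_r,\varepsilon'_t\le1$.

Since $\dot\psi_{rt}(0)=1/(d_rd'_t)$, bilinearity, (S.10) and (S.11) give, for $|c|\le\theta/2$,
$$d_rd'_t|\dot{\tilde\psi}_{rt}(c)-\dot\psi_{rt}(c)|\lesssim\Lambda(\varepsilon_r+\varepsilon'_t),\qquad|d_rd'_t\dot\psi_{rt}(c)-1|\lesssim\Lambda^2|c|.\tag{S.13}$$
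By (S.9) and (S.12), with probability tending to one,
$$\tfrac12\le d_rd'_t\dot{\tilde\psi}_{rt}(c)\le2\qquad\text{for all }r,t\le m\text{ and }|c|\le m_0^{-1/2}.\tag{S.14}$$

Let $\mathcal T$ be the set of pairs with $m_0<\max(r,t)\le m$. On $\mathcal T$ we have $|c_{rt}|\lesssim m_0^{-\beta}=o(m_0^{-1/2})$. Define
$$Y_{rt}=d_rd'_t\{\tilde\psi_{rt}(c_{rt})-\psi_{rt}(c_{rt})\}\quad\text{on }\mathcal T,$$
and $Y_{rt}=0$ elsewhere. Both links vanish at zero, so (S.13) gives $|Y_{rt}|\lesssim\Lambda(\varepsilon_r+\varepsilon'_t)|c_{rt}|$. By (S.12),
$$\|Y\|_{\rm HS}^2=O_P(\Lambda^2Am^2/n)=O_P(\delta^2).$$
Together with Lemma S5, this shows that $\Omega=Z-Y$ satisfies $\|\Omega\|_{\rm OP}=O_P(\delta)$.

On $\mathcal T$, the estimating equation reads
$$d_rd'_t\{\tilde\psi_{rt}(\hat c_{rt})-\tilde\psi_{rt}(c_{rt})\}=\Omega_{rt}.$$
We have $\max|\Omega_{rt}|=o_P(m_0^{-1/2})$. With probability tending to one, all the solutions therefore lie in the interval of (S.14) and satisfy $|\hat c_{rt}-c_{rt}|\le2|\Omega_{rt}|$. Using (S.13) again,
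$$|\hat c_{rt}-c_{rt}-\Omega_{rt}|\lesssim\{\Lambda(\varepsilon_r+\varepsilon'_t)+\Lambda^2(|c_{rt}|+|\Omega_{rt}|)\}\,|\Omega_{rt}|.$$

Every row and column of $\Omega$ has Euclidean norm at most $\|\Omega\|_{\rm OP}$. Consequently,
$$\sum_{\mathcal T}(\hat c_{rt}-c_{rt}-\Omega_{rt})^2\lesssim\|\Omega\|_{\rm OP}^2\Big\{\Lambda^2\sum_{r\le m}(\varepsilon_r^2+\varepsilon_r'^2)+\Lambda^4m_0^{-2\beta}+\Lambda^4m\|\Omega\|_{\rm OP}^2\Big\}.$$
The expression in braces is $o_P(1)$ by (S.9) and (S.12). Lemma S4 handles the pairs outside $\mathcal T$, where $\Omega_{rt}=Z_{rt}$. We conclude that
$$\|(\hat c_{rt}-c_{rt})_{r,t\le m}\|_{\rm OP}=O_P(\delta).$$

The matrix $(c_{rt})_{r,t\le m}$ has operator norm at most one. By Lemma S2, replacing the estimated eigenfunctions by the true ones therefore costs $O_P\{(m^3/n)^{1/2}\}$. This is $O_P(\delta)$ because $AB\gtrsim m^3$. By Assumption 3, truncation costs $O(m^{-\beta})=O(\delta)$. Summing over the finitely many pairs of nodes proves the result for $\hat R$.

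Finally, if $\|\hat R-R\|_{\rm OP}\le1/(2K)$, Assumption 4 gives $\|\hat\Theta-\Theta\|_{\rm OP}\le2K^2\|\hat R-R\|_{\rm OP}$. □

### Proof of Corollary 2

For every $s>4$, the exponential moment condition implies Assumption 2 with a larger constant. Since $\chi\to2a$ as $s\to\infty$, Theorem 3 gives the upper bound.

For the lower bound, repeat the proof of Theorem 1 with
$$\pi_1=\pi_2=m^{-a},\qquad m=\big\lceil(n\log^2n)^{1/(2\beta+2a+1)}\big\rceil.$$
By (S.1), every smoothed spike satisfies $\lambda_r\xi_r^2\le4$. As in the proof of Proposition 1,
$$E\exp(\|X^i\|^2/4)\le\exp\Big(\sum_rr^{-a}\Big),$$
which gives the required exponential moment. Lemma S1 yields $nH^2\lesssim\kappa^2nm^{-2\beta-1-2a}\log^2m\lesssim\kappa^2$. The rest of the argument is unchanged. □
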